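# How Far Offline SGD Follows the Online Power Law: Sharp Bounds for Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pavasovic, Durmus and Şimşekli proved that the stationary tail of offline (multi-pass) SGD follows that of online SGD, with an additive error of order $\mathbf W_1(\mu,\mu_n)/t$ at level $t$. Here $\mu_n$ is the empirical measure of $n$ samples from $\mu$. We determine how much of this error is necessary for strongly convex losses. Suppose that the data are $m$-dimensional and that the Lipschitz constant $R$ of one step satisfies $\mathbb E R^\beta\le1$ with $\beta>1$. We prove that the error is at most $n^{-1-\beta/m}t^{-\beta}$, up to arbitrarily small powers of $n$ and $t$, and that this is optimal at every level $t$ polynomial in $n$. An online power law of index $\gamma>\beta$ is therefore inherited up to $t\approx n^{(1+\beta/m)/(\gamma-\beta)}$, and in general no further. Beyond that level the offline tail can be much lighter or much heavier. For example, online SGD can have tail index $10$ while offline SGD has infinite variance for every large $n$.

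## 1 Introduction

Consider minimizing the risk $x\mapsto\mathbb E f(x,Z)$ over $\mathbb R^d$, where $Z$ has law $\mu$ on a space $\mathsf Z$. With step size $\eta$ and batch size one, *online* SGD draws a fresh sample at each step:

$$X_{k+1}=F_{Z_{k+1}}(X_k),\qquad F_z(x):=x-\eta\nabla f(x,z).\tag{1}$$

*Offline* SGD runs the same recursion with samples drawn from $\mu_n=n^{-1}\sum_{i\le n}\delta_{Z_i}$. Let $\pi$ and $\pi_n$ be the two stationary laws, and write

$$T(t)=\pi(\|x\|>t),\qquad T_n(t)=\pi_n(\|x\|>t).$$

The function $T_n$ is random, since it depends on the dataset.

Online SGD can have a power-law tail even when the data are light-tailed. This was shown for least squares in [GSZ21] and for more general losses in [HM21]. Pavasovic, Durmus and Şimşekli [PDS23] transferred these results to offline SGD. For strongly convex losses, the proofs of their Theorems 5 and 6 give the comparison

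$$T(2t)-\frac Ct\,\mathbf W_1(\mu,\mu_n)\;\le\;T_n(t)\;\le\;T(t/2)+\frac{2C}t\,\mathbf W_1(\mu,\mu_n).\tag{2}$$

Suppose that $T(t)\asymp t^{-\gamma}$ and that $\mu$ has a bounded density on $\mathbb R^m$. Then $\mathbf W_1(\mu,\mu_n)$ has order at least $n^{-1/\max(m,2)}$. So (2) certifies the power law at best for

$$t\ll n^{1/(\max(m,2)(\gamma-1))}.\tag{3}$$

Later work on finite datasets has concentrated on least squares. Damek and Mentemeier [DM24] obtain exact Pareto tails under conditions that allow finitely supported data, and [JK24, SP24] study diffusion models. Results for nonlinear recursions, such as [Mir11, Als16, LLWW26], concern a fixed driving law. Huang, Lam and Liu [HLL24] ask when empirical inputs give reliable rare-event probabilities, but for sums of independent variables. To our knowledge, (2) remains the best comparison for non-quadratic losses, and no lower bound is known.

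**Main question and contributions.** Up to what level $t$ must offline SGD follow the online power law? Let $R(z)$ be the Lipschitz constant of $F_z$, and assume $\mathbb E R(Z)^\beta\le1$. We show that the answer is $t\approx n^h$, where

$$h:=\frac{1+\beta/m}{\gamma-\beta}.\tag{4}$$

- **Upper bound.** The error in (2) can be replaced by $(nt)^\varepsilon\, n^{-1-\beta/m}t^{-\beta}$ (Theorem 1). Unlike the exponent in (3), $h$ stays bounded away from zero as $m$ grows.
- **Matching lower bound.** Neither side of this comparison can be improved by a power of $n$, at any polynomial level $t$ (Corollary 2).
- **The tail index need not converge.** With bounded data and smooth strongly convex losses, the offline tail can stay polynomially heavier, or polynomially lighter, than the online tail as $n\to\infty$ (Theorem 2). The heavier tail is caused by drawing one data point twice.

## 2 Preliminaries and Technical Background

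### 2.1 Notation and assumptions

Norms are Euclidean for vectors and spectral for matrices. We write $\nu(g)=\int g\,d\nu$ and $B(z)=\|F_z(0)\|$. The relation $g\asymp g'$ means that $g/g'$ lies between two positive constants. Constants $c,C$ may change from line to line, and never depend on $n$ or $t$.

**Assumption 1.** $R(Z)$ and $B(Z)$ have finite moments of all orders, $\mathbb P(R(Z)\ne1)>0$, and $\mathbb E R(Z)^\beta\le1$ for a given $\beta>0$.

By Jensen's inequality, $\mathbb E R(Z)^p<1$ for $0<p<\beta$. Hence $\pi$ exists and is unique (Lemma 1).

**Assumption 2.** A number $m\in(0,\infty]$ is given. If $m=\infty$, nothing is required and $\beta/m:=0$. Otherwise $\mathsf Z$ is a metric space, and there are $L,c>0$ such that:

(a) $\|\nabla f(x,z)-\nabla f(x,z')\|\le L(1+\|x\|)\operatorname{dist}(z,z')$ for all $x,z,z'$;

(b) every closed ball in $\mathsf Z$ of radius $\delta\le1$ has $\mu$-measure at least $c\delta^m$.

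Part (a) is Assumption 1(a) of [PDS23]. Part (b) holds, for instance, if $\mathsf Z$ is a finite union of cubes in $\mathbb R^m$ on which $\mu$ has a density bounded below.

### 2.2 Heavy tails for strongly convex losses

For twice differentiable losses, [HM21, PDS23] work with

$$R(z)=\sup_x\|I-\eta\nabla^2f(x,z)\|,\qquad r(z)=\liminf_{\|x\|\to\infty}\sigma_{\min}\big(I-\eta\nabla^2f(x,z)\big).$$

Suppose $\mathbb E R^\beta=\mathbb E r^\alpha=1$. Under the conditions of [PDS23, Theorem 2], which is taken from [HM21], the online tail index $\gamma$ lies in $[\beta,\alpha]$ whenever it exists.

The two outer exponents are defined by one-step averages, which change little when $\mu$ is replaced by $\mu_n$. The actual index $\gamma$ depends on whole trajectories, and it is the subject of this paper.

## 3 Main results

### 3.1 An improved comparison

Our first result needs no convexity.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. With probability at least $1-Cn^{-\varepsilon/5}$, offline SGD has a unique stationary law, and for all $t\ge1$,*

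$$(1-\varepsilon)\,T\big((1+\varepsilon)t\big)-\Delta\;\le\;T_n(t)\;\le\;(1+\varepsilon)\,T\big((1-\varepsilon)t\big)+\Delta,\qquad \Delta=\frac{(nt)^\varepsilon}{n^{1+\beta/m}\,t^\beta}.$$

The proof separates two kinds of trajectories. Some barely move when each sample is perturbed by $n^{-1/m}$, and the dataset reproduces these with small relative error. The others have total probability at most about $(tn^{1/m})^{-\beta}$, even after conditioning on a few samples. For them, a second-moment argument gains a further factor $1/n$.

**Corollary 1.** *Suppose also that $T(t)\asymp t^{-\gamma}$ for $t\ge1$, with $\gamma>\beta$, and let $0<h'<h$. With probability tending to one, $T_n(t)\asymp t^{-\gamma}$ uniformly in $1\le t\le n^{h'}$. If moreover $t^\gamma T(t)$ converges, then for every sequence $t_n\to\infty$,*

$$\sup_{t_n\le t\le n^{h'}}\big|T_n(t)/T(t)-1\big|\to0\quad\text{in probability.}$$

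### 3.2 Matching lower bounds

The next theorem shows that the comparison can break down in either direction just after $n^h$.

**Theorem 2.** *Fix an integer $m\ge1$, exponents $1<\beta<\gamma<\alpha$, a step size $\eta>0$, and $\varepsilon\in(0,\alpha-\gamma)$. Let $h$ be as in (4). There are a law $\mu$ with piecewise constant density on four cubes in $\mathbb R^m$, and two losses $f_+,f_-$ with parameter space $\mathbb R^{3m+2}$, that have the following properties.*

*Both losses are $C^\infty$ and strongly convex in $x$, with bounded Hessians. Both satisfy Assumptions 1 and 2, $\mathbb E r^\alpha=1$, and*

$$T(t)\asymp t^{-\gamma}\qquad(t\ge1).$$

*(a) For $f_+$, almost surely, for all large $n$ and all $t\ge1$,*

$$T_n(t)\ge c\,t^{-\gamma}\Big(\frac{t}{n^{h+\varepsilon}}\Big)^{1/(h+\varepsilon)}.$$

*(b) For $f_-$, with probability tending to one, for all $t\ge1$,*

$$T_n(t)\le C\,t^{-\gamma}\Big(\frac{n^{h+\varepsilon}}t\Big)^{\alpha-\gamma-\varepsilon}.$$

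In both examples, the positive root of $\mathbb E R^p=1$ lies in $(\beta,\beta+\varepsilon)$, and the hypotheses of [PDS23, Theorem 5] hold.

In (b), the offline tail decays with exponent at least $\alpha-\varepsilon$. In (a), it decays with exponent at most $\gamma-1/(h+\varepsilon)$, and

$$\gamma-\frac1h=\beta\,\frac{m+\gamma}{m+\beta}\longrightarrow\beta\qquad(m\to\infty).$$

So for any online index in $(\beta,\alpha)$, offline SGD can be pushed almost to either end of that interval.

The construction amplifies the iterate along an unstable ray. One cycle has probability about $a^{-\beta}$. It multiplies the norm by about $a/\lambda$ and the angle to the ray by $\lambda$. To survive $i$ cycles, a trajectory must start within angle $\lambda^{-i}$ of the ray, which has online probability about $\lambda^{-mi}$.

For $f_-$, the starting angle is read from one sample, so offline SGD cannot make it much smaller than $n^{-1/m}$. For $f_+$, it is the difference of two consecutive samples, which is exactly zero with offline probability of order $1/n$.

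Storing samples in the iterate is a known device in lower bounds for stochastic convex optimization [SSK24, VKL25]. Those works concern the risk rather than stationary tails.

**Corollary 2.** *Fix $\beta>1$, an integer $m\ge1$, and $\varrho,\zeta>0$. Put $t=n^\varrho$ and $\Delta^*=n^{-\zeta}\,n^{-1-\beta/m}t^{-\beta}$. Consider the inequalities*

$$T_n(t)\le C\,T(t/C)+\Delta^*,\qquad T_n(t)\ge C^{-1}T(Ct)-\Delta^*.$$

*For each of them there is a smooth strongly convex problem, satisfying Assumptions 1 and 2, on which it fails with probability tending to one for every constant $C\ge1$.*

Taking $m$ large shows that the case $m=\infty$ of Theorem 1 is optimal too.

Finally, the gain in Theorem 1 cannot be obtained by sharpening the Wasserstein estimate behind (2).

**Proposition 1.** *For $f_-$, almost surely $\mathbf W_1(\pi,\pi_n)\ge cn^{-1/m}$ for all large $n$.*

For bounded data and $m\ge3$, one has $\mathbb E\,\mathbf W_1(\mu,\mu_n)=O(n^{-1/m})$ [FG15]. Thus [PDS23, Theorem 6] has the right order in $n$. The rate $n^{-1/2}$, stated after that theorem for data with enough moments, does not hold in general.

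## 4 Illustration

The table evaluates the exponents for three choices of parameters.

| $(m,\beta,\gamma)$ | Range (3) | Sharp range $n^h$ | $\gamma-1/h$ |
|---|---|---|---|
| $(1,\,2,\,3)$ | $n^{1/4}$ | $n^{3}$ | $2.67$ |
| $(100,\,2,\,3)$ | $n^{1/200}$ | $n^{1.02}$ | $2.02$ |
| $(100,\,1.5,\,10)$ | $n^{1/900}$ | $n^{0.119}$ | $1.63$ |

In the last row, take $f_+$ with $\varepsilon$ small. Online SGD has finite moments of every order below $10$. Offline SGD almost surely has infinite variance for all large $n$.

## 5 Conclusion

For strongly convex losses, offline SGD follows the online power law up to the level $n^h$, and this exponent is optimal. The limits $n\to\infty$ and $t\to\infty$ cannot in general be exchanged, and reusing data can make the tail heavier.

**Limitations.** Theorem 1 assumes all moments of $R$ and $B$, which is more than [PDS23] requires. Sharpness is up to arbitrarily small powers of $n$. The losses in Theorem 2 are worst-case constructions with non-invertible steps, so particular models may follow the online tail much further.

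# Appendix

Section A contains three lemmas for the upper bound and two for the construction. Section B proves the results of Section 3.

## A Technical Lemmas

For $\mathbf z\in\mathsf Z^k$, write $\Phi(\mathbf z)=F_{z_k}\circ\dots\circ F_{z_1}(0)$. The first lemma is the standard backward-iteration argument [DF99].

**Lemma 1.** *Let $p>0$, and let a probability measure $\nu$ satisfy $\nu(R^p)\le\rho<1$ and $\nu(B^p)\le C_0$. The recursion driven by $\nu$ has a unique stationary law. A sample $X$ from it satisfies $\mathbb E\|X\|^p\le C$, and can be coupled with $\mathbf z\sim\nu^{\otimes k}$ so that $\mathbb E\|X-\Phi(\mathbf z)\|^p\le C\rho^k$. Here $C=C(p,\rho,C_0)$.*

*Proof.* For independent $z_i\sim\nu$, let $Y_j=F_{z_1}\circ\dots\circ F_{z_j}(0)$. Then $Y_k$ has the law of $\Phi$, and $\mathbb E\|Y_{j+1}-Y_j\|^p\le C_0\rho^j$. Sum these bounds, using Minkowski's inequality if $p\ge1$ and subadditivity otherwise. The limit $X=\lim Y_j$ is stationary and satisfies both estimates. The distance between two trajectories with the same inputs tends to zero because $\prod_iR(z_i)\to0$. This gives uniqueness. ∎

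The next lemma adapts Hoeffding's variance computation for U-statistics [Hoe48] to rare events.

**Lemma 2.** *Let $\mathcal A\subset\mathsf Z^k$ be measurable, $\zeta>0$, $M\ge1$ and $k^2M^2\le n$. Suppose that whenever $j\ge0$ coordinates are fixed arbitrarily and the others are drawn independently from $\mu$, the probability of $\mathcal A$ is at most $\zeta M^j$. Put $P=\mu^{\otimes k}(\mathcal A)$, $P_n=\mu_n^{\otimes k}(\mathcal A)$ and $\omega=\zeta k^2M^2/n$. Then for all $\varepsilon_0,\Delta'>0$,*

$$\mathbb P\big(|P_n-P|>\varepsilon_0P+\Delta'\big)\le\sqrt{\frac{\omega}{2\varepsilon_0\Delta'}}+\frac{3\omega}{\Delta'}.$$

*Proof.* Write
$$P_n=n^{-k}\sum_{\mathbf i\in[n]^k}\mathbf 1_{\mathcal A}(Z_{i_1},\dots,Z_{i_k})=V+V',$$
where $V$ collects the tuples with distinct entries.

The fraction of tuples with exactly $k-j$ distinct entries is at most $\binom kj(k/n)^j$. In such a tuple, at most $2j$ positions carry an index that occurs more than once. Conditioning on the data at these positions gives
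$$\mathbb EV'\le\zeta\sum_{j\ge1}\binom kj\Big(\frac{kM^2}n\Big)^j\le\zeta\big(e^{k^2M^2/n}-1\big)\le2\omega.$$
Also $0\le P-\mathbb EV\le Pk^2/n\le\omega$, because $P\le\zeta$.

Now take two tuples, each with distinct entries. If they share no index, their indicators are independent. If they share $j\ge1$ indices, conditioning on the data of the first tuple bounds the covariance by $P\zeta M^j$. The fraction of such pairs is at most $\binom kj(k/n)^j$. Summing gives $\operatorname{Var}V\le2P\omega$.

Hence $\mathbb E|P_n-P|\le\sqrt{2P\omega}+3\omega$. Apply Markov's inequality, using $\varepsilon_0P+\Delta'\ge2\sqrt{\varepsilon_0P\Delta'}$ for the first term. ∎

We next measure how sensitive a trajectory is to its inputs. Set $\delta'=\eta L\delta$ for a given $\delta>0$ if $m<\infty$, and $\delta'=0$ if $m=\infty$. Put $\tilde R_i=R(z_i)+\delta'$ and

$$W_j=\sum_{l=1}^jB(z_l)\prod_{i=l+1}^j\tilde R_i,\qquad S(\mathbf z)=W_k+\sum_{j=1}^k(1+W_{j-1})\prod_{i=j+1}^k\tilde R_i.$$

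**Lemma 3.** *Let Assumptions 1 and 2 hold.*

*(i) $\|\Phi\|\le S$. If $m<\infty$ and $\operatorname{dist}(z_i,z_i')\le\delta$ for all $i$, then $\|\Phi(\mathbf z)-\Phi(\mathbf z')\|\le\delta'S(\mathbf z)$.*

*(ii) Suppose $k(\delta')^{\min(1,\beta)}\le1$. Fix $j$ coordinates at points where $1+R+B\le\bar R$, and draw the others independently from $\mu$. Then $\mathbb ES^\beta\le Ck^{2\beta+2}\bar R^{\beta j}$, with $C$ independent of $k,j,\delta,\bar R$.*

*Proof.* (i) Let $x_j$ and $x_j'$ be the trajectories from $0$ driven by $\mathbf z$ and $\mathbf z'$. By induction, $\|x_j\|\le W_j$. Put $D_j=\|x_j-x_j'\|$. Inserting $F_{z_j}(x_{j-1}')$ and using Assumption 2(a),
$$D_j\le R(z_j)D_{j-1}+\delta'(1+\|x_{j-1}'\|)\le\tilde R_jD_{j-1}+\delta'(1+W_{j-1}).$$
Iterating gives the claim.

(ii) $S$ is a sum of at most $(k+1)^2$ products. Each product uses each coordinate at most once and has at most one factor $B$. Since $\mathbb E(R+\delta')^\beta\le1+C(\delta')^{\min(1,\beta)}\le1+C/k$, each product has $\beta$-th moment at most $C\bar R^{\beta j}$. Conclude with $(\sum_{i\le N}y_i)^\beta\le N^\beta\sum_{i\le N}y_i^\beta$. ∎

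For the construction, fix two smooth functions $\chi,\varsigma:\mathbb R\to[0,1]$:

- $\chi$ is even, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$;
- $\varsigma$ is nondecreasing, vanishes on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.

Write $y=(s,u)\in\mathbb R\times\mathbb R^m$, and let $\mathcal C=\{\|u\|\le s/2\}$.

**Lemma 4.** *There is a smooth convex $\psi:\mathbb R^{m+1}\to\mathbb R$ with $\|\nabla^2\psi\|\le C_{\mathsf A}$, such that $\nabla\psi(y)=\varsigma(\|y\|)\,y$ on $\mathcal C$ and $\nabla\psi=0$ on $-\mathcal C$. The constant $C_{\mathsf A}\ge1$ depends only on $m$.*

*Proof.* Let $\mathcal L=\{\|u\|\le s\}$ and $N_0(y)=\max\{\langle y,e\rangle:e\in\mathcal L,\ \|e\|\le1\}$. This function is convex, nonnegative and positively homogeneous. It equals $\|y\|$ on $\mathcal L$ and $0$ on $-\mathcal L$.

We smooth it by the usual averaging over rotations. Let $N(y)=\mathbb E N_0(Oy)$, where $O$ has a smooth density on $SO(m+1)$. Choose the support so near the identity that $O$ always maps $\{\|u\|\le3s/4\}$ into $\mathcal L$. Then $N$ is convex, positively homogeneous and smooth away from $0$. It equals $\|y\|$ near $\mathcal C\setminus\{0\}$ and vanishes near $-\mathcal C\setminus\{0\}$.

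Take $\psi=\Psi\circ N$ with $\Psi(t)=\int_0^t\ell\,\varsigma(\ell)\,d\ell$. This function is convex, vanishes near $0$, and has the stated gradient. Its Hessian is $\Psi''(N)\nabla N\nabla N^\top+\Psi'(N)\nabla^2N$. This is bounded because $\Psi''$ and $\nabla N$ are bounded, $\Psi'(N)\le\|y\|$, and $\|\nabla^2N\|\le C/\|y\|$. ∎

**Lemma 5.** *There is $c_{\mathsf G}\in(0,1)$, depending only on $m$, with the following property. For $\lambda\ge1$, define $H(s,u)=0$ if $s\ge0$, and*
$$H(s,u)=c_{\mathsf G}\,\varsigma(|s|)\,\chi\big(4\lambda\|u\|/|s|\big)\,\big(|s|/\lambda,\,-u\big)\quad\text{if }s<0.$$
*Then there is a smooth function $g$ on $\mathbb R^{m+1}\times\mathbb R^{m+1}$ with $\|\nabla^2g\|\le\frac12$ and*
$$\nabla g(y,0)=(0,H(y)),\qquad\nabla g(0,y)=(H(y),0).$$

*Proof.* Put $\ell=-s/\lambda$. For $\ell>0$, let
$$\Gamma(\ell,u,y')=\chi(4\|u\|/\ell)\,\chi(4\|y'\|/\ell)\,\langle y',(\ell,-u)\rangle,\qquad g_0(y,y')=\varsigma(\lambda\ell)\,\Gamma(\ell,u,y').$$
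Set $g_0=0$ for $\ell\le0$. Then $g_0$ vanishes for $s\ge-\frac12$ and is smooth.

The function $\Gamma$ does not depend on $\lambda$, is homogeneous of degree two, and is supported in $\|u\|,\|y'\|\le\ell/2$. So its derivatives of order $i\le2$ are $O(\ell^{2-i})$. The derivatives of $\ell\mapsto\varsigma(\lambda\ell)$ of order $i\in\{1,2\}$ vanish unless $\lambda\ell\le1$, so they are $O(\ell^{-i})$. Since $|d\ell/ds|\le1$, the Hessian of $g_0$ is bounded uniformly in $\lambda$.

Take $g(y,y')=c_{\mathsf G}\big(g_0(y,y')+g_0(y',y)\big)$ with $c_{\mathsf G}$ small. The second term vanishes near $(y,0)$, and differentiating the first gives $(0,H(y))$. The other identity follows by symmetry. ∎

## B Proofs

### B.1 Proof of Theorem 1

We may assume that $n$ is large. Put $\vartheta=1+\beta/m$ and $\varepsilon_0=\varepsilon/10$. Fix $p$, $\rho$ and $\xi\in(0,1)$ with
$$\max(0,\beta-\varepsilon/2)<p<\beta,\qquad\mathbb ER^p<\rho<1,\qquad\xi(2\beta+\beta/m)\le\varepsilon/8.$$
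Let $\mathsf Z_n=\{1+R+B\le n^\xi\}$. By Assumption 1 and the inequalities of Chebyshev and Markov, with probability $1-O(1/n)$,

$$\mu_n(R^p)\le\rho,\qquad\mu_n(B^p)\le1+\mu(B^p),\qquad\mu_n(\mathsf Z_n)=1.\tag{5}$$

On this event, Lemma 1 applies to both $\mu$ and $\mu_n$.

**Step 1: very large levels.** Let $D=2\vartheta/\varepsilon$. For $t\ge n^D$, both $T(t)$ and $T_n(t)$ are at most $Ct^{-p}\le Cn^{-\vartheta}t^{-\beta+\varepsilon}\le\Delta$. It remains to treat $t\le n^D$.

**Step 2: reduction to $O(\log n)$ steps.** Let $D'=\vartheta+\beta D+1$ and $k=\lceil C_1\log n\rceil$. Write $U(t)=\mu^{\otimes k}(\|\Phi\|>t)$, and define $U_n$ likewise with $\mu_n$. For $C_1$ large, Lemma 1 and Markov's inequality give

$$T(t+\varepsilon_0)-n^{-D'}\le U(t)\le T(t-\varepsilon_0)+n^{-D'}\quad\text{for all }t.\tag{6}$$

The same holds for $T_n$ and $U_n$ on the event (5). Since all moments are finite, we also have $\mu^{\otimes k}(\mathsf Z^k\setminus\mathsf Z_n^k)\le n^{-D'}$.

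Now fix $t\in[\frac12,2n^D]$, and put $\Delta'(t)=n^{3\varepsilon/4-\vartheta}t^{-\beta}$. Note that $\Delta'(t)\ge n^{-D'}$.

**Step 3: stable trajectories.** If $m=\infty$, set $\mathcal G_t=\emptyset$ and $S_t=t$, so that (8) below is trivial.

Otherwise let $\delta=n^{-(1-\xi)/m}$. Take a maximal $\delta/2$-separated subset of $\mathsf Z$, which is finite by Assumption 2(b). Partition $\mathsf Z$ into cells by the nearest point of this set, breaking ties in a fixed order. Each cell has diameter at most $\delta$ and contains a ball of radius $\delta/5$. So each cell has mass at least $cn^{\xi-1}$, and there are $O(n)$ cells.

By Chernoff's bound, outside an event of probability $O(ne^{-cn^{\xi/3}})$, the ratio of $\mu_n$-mass to $\mu$-mass is within $n^{-\xi/3}$ of $1$ for every cell. Call a product of $k$ cells a *box*. As $k=O(\log n)$, every union $\mathcal U$ of boxes then satisfies

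$$(1-\varepsilon_0)\mu^{\otimes k}(\mathcal U)\le\mu_n^{\otimes k}(\mathcal U)\le(1+\varepsilon_0)\mu^{\otimes k}(\mathcal U).\tag{7}$$

Let $S_t=\varepsilon_0t/\delta'$. Let $\mathcal G_t$ be the union of the boxes that contain some $\mathbf z$ with $S(\mathbf z)\le S_t$. By Lemma 3(i), $\|\Phi\|$ varies by at most $2\varepsilon_0t$ on each such box. Apply (7) to the boxes of $\mathcal G_t$ contained in $\{\|\Phi\|>t\}$, and to those meeting it. This gives

$$\begin{aligned}(1-\varepsilon_0)\,\mu^{\otimes k}\big(\mathcal G_t,\ \|\Phi\|>(1+2\varepsilon_0)t\big)&\le\mu_n^{\otimes k}\big(\mathcal G_t,\ \|\Phi\|>t\big)\\&\le(1+\varepsilon_0)\,\mu^{\otimes k}\big(\mathcal G_t,\ \|\Phi\|>(1-2\varepsilon_0)t\big).\end{aligned}\tag{8}$$

**Step 4: sensitive trajectories.** The set
$$\mathcal A_t=\big(\{\|\Phi\|>t\}\cap\mathsf Z_n^k\big)\setminus\mathcal G_t$$
does not depend on the dataset and is contained in $\{S>S_t\}$. By Lemma 3(ii) and Markov's inequality, it satisfies the hypothesis of Lemma 2 with $\zeta=Ck^{2\beta+2}S_t^{-\beta}$ and $M=n^{\xi\beta}$. (If a fixed coordinate lies outside $\mathsf Z_n$, the probability is zero.) By the choice of $\xi$, we have $k^2M^2\le n$ and
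$$\omega\le Ck^{2\beta+4}\,n^{\xi(2\beta+\beta/m)}\,n^{-\vartheta}t^{-\beta}\le n^{-\varepsilon/2}\Delta'(t).$$
So, with probability $1-O(n^{-\varepsilon/4})$,
$$\big|\mu_n^{\otimes k}(\mathcal A_t)-\mu^{\otimes k}(\mathcal A_t)\big|\le\varepsilon_0\,\mu^{\otimes k}(\mathcal A_t)+\Delta'(t).$$
Adding this to (8) yields

$$(1-\varepsilon_0)U\big((1+2\varepsilon_0)t\big)-2\Delta'(t)\le U_n(t)\le(1+\varepsilon_0)U\big((1-2\varepsilon_0)t\big)+\Delta'(t).\tag{9}$$

**Step 5: all levels at once.** Apply (9) at the $O(\log n)$ points $t_j=\frac12(1+\varepsilon_0)^j\le2n^D$. The total failure probability is $O(n^{-\varepsilon/5})$.

Given $t\in[1,n^D]$, choose $t_j\in[(1-2\varepsilon_0)t,(1-\varepsilon_0)t]$. By (6) and (9),
$$T_n(t)\le U_n(t_j)+n^{-D'}\le(1+\varepsilon_0)T\big((1-5\varepsilon_0)t\big)+C\Delta'(t).$$
Choosing instead $t_j\in[(1+\varepsilon_0)t,(1+\varepsilon_0)^2t]$ gives
$$T_n(t)\ge U_n(t_j)-n^{-D'}\ge(1-\varepsilon_0)T\big((1+10\varepsilon_0)t\big)-C\Delta'(t).$$
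Finally, $C\Delta'(t)\le\Delta$ for large $n$. ∎

### B.2 Proof of Corollary 1

For $1\le t\le n^{h'}$,
$$t^\gamma\Delta\le n^{\varepsilon+h'(\gamma-\beta+\varepsilon)-h(\gamma-\beta)},$$
which tends to zero if $\varepsilon$ is small. The first claim now follows from Theorem 1. For the second, use $T((1\pm\varepsilon)t)/T(t)\to(1\pm\varepsilon)^{-\gamma}$ and let $\varepsilon\to0$. ∎

### B.3 Proof of Theorem 2

**Step 1: the losses.** A data point is $z=(\text{label},v)$, with label in $\{\mathsf A,\mathsf G,\mathsf K,\mathsf Q\}$ and $v$ uniform on $[0,1]^m$, independent of the label. We identify $\mathsf Z$ with four unit cubes in $\mathbb R^m$ at mutual distance at least one.

The parameter is $x=(y_1,y_2,w)$, with $y_i=(s_i,u_i)\in\mathbb R^{m+1}$ and $w\in\mathbb R^m$. Define
$$f(x,z)=\eta^{-1}\big(\tfrac12\|x\|^2-\varphi_z(x)\big),\qquad\text{so that}\qquad F_z=\nabla\varphi_z.$$
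Let $\tau(t)=t\chi(t)$, applied coordinatewise. Put $\iota=1$ for $f_+$ and $\iota=0$ for $f_-$. The potentials are as follows.

| Label | $\varphi_z(x)$ | Probability |
|---|---|---|
| $\mathsf A$ (amplifier) | $-a\,(\psi(y_1)+\psi(y_2))$ | $p_{\mathsf A}=\frac14(C_{\mathsf A}a)^{-\beta}$ |
| $\mathsf G$ (gate) | $g(y_1,y_2)$ | $p_{\mathsf G}=\frac12$ |
| $\mathsf Q$ (quadratic) | $-\frac q2\Vert x\Vert^2$ | $p_{\mathsf Q}=q^{-\alpha}$ |
| $\mathsf K$ (key) | $s_1+\langle v,w\rangle-\kappa\langle v,u_1\rangle+\iota\kappa\langle\tau(u_1),\tau(w)\rangle$ | $p_{\mathsf K}=\frac12-p_{\mathsf A}-p_{\mathsf Q}$ |

With products taken coordinatewise, a $\mathsf K$-step produces

$$s_1^{\rm new}=1,\quad u_1^{\rm new}=\kappa\big(\iota\,\tau'(u_1)\tau(w)-v\big),\quad y_2^{\rm new}=0,\quad w^{\rm new}=v+\iota\kappa\,\tau'(w)\tau(u_1).\tag{10}$$

Fix $\kappa\in(0,1)$, depending only on $m$, so small that $\|u_1^{\rm new}\|\le\frac12$ always, and $\|\nabla^2\varphi_z\|\le\frac12$ for label $\mathsf K$.

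**Step 2: the parameters.** We take $a$ sufficiently large, and set $q=a^{1+\alpha/\varepsilon}$ and $\alpha'=\alpha-\varepsilon>\gamma$. Then $p_{\mathsf Q}q^e\le a^{-\alpha}$ for every exponent $e\le\alpha'$. Define

$$\mathcal K(e,\nu)=\big(p_{\mathsf A}a^e+p_{\mathsf Q}q^e\big)\big(p_{\mathsf G}\,c_{\mathsf G}^{\,e}\,\lambda^{-e-\nu}+p_{\mathsf Q}q^e\big),$$

and choose $\lambda$ so that $\mathcal K(\gamma,m)=1$. This is possible because, at $e=\gamma$, the first factor has order $a^{\gamma-\beta}$ while $p_{\mathsf Q}q^\gamma=o(a^{\beta-\gamma})$. As $a\to\infty$,

$$\lambda\asymp a^{(\gamma-\beta)/(\gamma+m)},\qquad a_*:=c_{\mathsf G}\,a/\lambda\asymp a^{(m+\beta)/(m+\gamma)}.\tag{11}$$

In particular we may assume $\lambda\ge1$, $a_*\ge2$, $q>5$ and $p_{\mathsf K}>0$.

**Step 3: the hypotheses.** Each $\nabla^2\varphi_z$ is bounded and is at most $\frac12I$. So $f(\cdot,z)$ is $1/(2\eta)$-strongly convex with bounded Hessian. The functions $R$ and $B$ are bounded, and for large $a$,
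$$\mathbb ER^\beta\le\tfrac14+2^{-\beta}+q^{\beta-\alpha}<1,\qquad\mathbb ER^{\beta+\varepsilon}\ge p_{\mathsf A}a^{\beta+\varepsilon}>1.$$
This gives Assumption 1. It also gives $\mathbb ER<1$, and hence geometric ergodicity in $\mathbf W_1$.

For labels $\mathsf A,\mathsf G,\mathsf K$, the potential ignores some coordinate, so $r=0$. For $\mathsf Q$ we have $r=q$. Thus $\mathbb Er^\alpha=1$.

Within a cube, $F_z(x)$ is Lipschitz in $v$, uniformly in $x$. Between cubes, Assumption 2(a) follows from $\|F_z(x)\|\le C(1+\|x\|)$. Assumption 2(b) holds because the density is bounded below.

**Step 4: the dynamics.** Call a nonzero state *admissible* if exactly one of $y_1,y_2$ is nonzero, and that block $y=(s,u)$ lies in $\mathcal C\cup-\mathcal C$. Such a state has a *sign* (that of $s$), an *amplitude* $\sigma=|s|$, and a *slope* $\theta=\|u\|/|s|\le\frac12$. We also call the state $0$ admissible, and identify it with amplitude zero.

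By (10), a $\mathsf K$-step sends every state to an admissible state $(+,1,\theta_0)$. The other labels fix $0$. By Lemmas 4 and 5, they act on nonzero admissible states as follows.

| Label | From $(+,\sigma,\theta)$ | From $(-,\sigma,\theta)$ |
|---|---|---|
| $\mathsf A$ | $(-,\ a\,\varsigma(\Vert y\Vert)\,\sigma,\ \theta)$ | $0$ |
| $\mathsf G$ | $0$ | $(+,\ c_{\mathsf G}\,\varsigma(\sigma)\chi(4\lambda\theta)\,\sigma/\lambda,\ \lambda\theta)$ |
| $\mathsf Q$ | $(-,\ q\sigma,\ \theta)$ | $(+,\ q\sigma,\ \theta)$ |

These states are admissible, because $\chi(4\lambda\theta)\ne0$ forces $\lambda\theta<\frac12$. Two consecutive $\mathsf G$-steps send every admissible state to $0$.

The block $w$ is bounded after $\mathsf K$, is scaled with the amplitude by $\mathsf Q$, and is erased by $\mathsf A$ and $\mathsf G$. So once a $\mathsf K$-step has occurred, $\sigma\le\|x\|\le C_2\sigma$ for a constant $C_2$.

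Group the steps after a $\mathsf K$-step into consecutive pairs, and give each pair two weights $(M,\Lambda)$:
$$\mathsf{AG}:(a_*,\lambda),\qquad\mathsf{QG}:(c_{\mathsf G}q/\lambda,\lambda),\qquad\mathsf{AQ}:(aq,1),\qquad\mathsf{QQ}:(q^2,1).$$
Every other pair gets $(0,1)$. The nonzero values of $M$ lie in $[2,q^2]$, and $\mathbb E[M^e\Lambda^{-\nu}]=\mathcal K(e,\nu)$ for $e>0$. Write $M_{1:i}$ and $\Lambda_{1:i}$ for the products over the first $i$ pairs.

As long as no further $\mathsf K$ occurs, the table gives two facts.

- **(U)** After $i$ pairs the amplitude is at most $M_{1:i}$, and it is zero unless $\theta_0\Lambda_{1:i}\le1$. One more step multiplies it by at most $q$.
- **(L)** If $M_{1:i}>0$ and $\theta_0\Lambda_{1:i}\le\frac14$, then the amplitude stays at least $1$ and every cutoff equals $1$. The amplitude after $i$ pairs is then exactly $M_{1:i}$.

Run the stationary chain up to time $0$. Let $\varpi(\delta)$ be the probability that a given step has label $\mathsf K$ and produces slope at most $\delta$. Almost surely, the last $\mathsf K$-step occurs at time $-2i$ or $-2i-1$ for some $i\ge0$. The state at any fixed time is independent of the later labels. So (U) and a union bound give

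$$T(t)\le2\sum_{i\ge0}\mathbb E\big[\varpi(1/\Lambda_{1:i});\ M_{1:i}>t/(C_2q)\big].\tag{12}$$

Let $\mathcal E_n$ be the event that $\mu_n(R)<1$ and that each empirical label frequency $\hat p$ lies between half and twice its mean. By the strong law of large numbers, almost surely $\mathcal E_n$ holds for all large $n$. On $\mathcal E_n$, the law $\pi_n$ exists and is unique. Moreover, (12) holds for $T_n$, with the empirical label law and the corresponding function $\varpi_n$.

**Step 5: the online tail.** Let
$$J(t)=\sum_{i\ge0}\mathbb E\big[\Lambda_{1:i}^{-m};\ M_{1:i}>t\big].$$
Given the past, $u_1^{\rm new}$ in (10) is uniform on a cube of side $\kappa$. Hence $\varpi(\delta)\le C\delta^m$, and (12) gives $T(t)\le CJ(t/(C_2q))$.

For the lower bound, consider the event that the last $2i+3$ steps are $\mathsf G,\mathsf G,\mathsf K$, followed by $i$ pairs with $M_{1:i}>t$. These events are disjoint for different $i$. On each, the $\mathsf K$-step starts from $0$, so $\theta_0=\kappa\|v\|$. Given the labels, the condition $\theta_0\Lambda_{1:i}\le\frac14$ has probability at least $c\Lambda_{1:i}^{-m}$. By (L), $T(t)\ge cJ(t)$.

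Since $\mathcal K(\gamma,m)=1$, weighting each pair by $M^\gamma\Lambda^{-m}$ defines a new probability law. Writing $\tilde{\mathbb E}$ for its expectation,
$$J(t)=\tilde{\mathbb E}\sum_{i\ge0}M_{1:i}^{-\gamma}\,\mathbf 1\{M_{1:i}>t\}.$$
Under this law every $M$ lies in $[2,q^2]$. The sum is therefore at most $t^{-\gamma}/(1-2^{-\gamma})$ for all $t>0$. For $t\ge1$, its first nonzero term is at least $(q^2t)^{-\gamma}$. Hence $T(t)\asymp t^{-\gamma}$ for both losses.

**Step 6: proof of (a).** Let $\iota=1$ and work on $\mathcal E_n$. Suppose that offline SGD takes two $\mathsf G$-steps and then draws the same $\mathsf K$-labelled point twice. This has probability $\hat p_{\mathsf G}^2\,\hat p_{\mathsf K}/n\ge c/n$.

By (10), the first $\mathsf K$-step gives $u_1=-\kappa v$ and $w=v$. The function $\tau$ is the identity on $[-1,1]$, so the second gives $u_1=\kappa(v-v)=0$. Thus $\theta_0=0$.

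Follow these steps with $i=\lfloor\log t/\log a_*\rfloor+1$ pairs $\mathsf{AG}$. This has probability at least $(p_{\mathsf A}/8)^i$, and by (L) the final amplitude is $a_*^i>t$. Therefore
$$T_n(t)\ge\frac cn\,t^{-\log(8/p_{\mathsf A})/\log a_*}\qquad(t\ge1).$$
By (11), as $a\to\infty$,
$$\frac{\log(8/p_{\mathsf A})}{\log a_*}\to\beta\,\frac{m+\gamma}{m+\beta}=\gamma-\frac1h.$$
For large $a$ this ratio is at most $\gamma-1/(h+\varepsilon)$, which proves (a).

**Step 7: proof of (b).** Let $\iota=0$ and work on $\mathcal E_n$. Put
$$\nu_j=m\big(1+(\alpha'-\gamma)(h+j\varepsilon/2)\big),\qquad j=0,1,2.$$
From (4),
$$\alpha'+\nu_0=\frac{(\gamma+m)(\alpha'-\beta)}{\gamma-\beta},$$
so (11) gives $\lambda^{\alpha'+\nu_0}\asymp a^{\alpha'-\beta}$. Since $\nu_1>\nu_0$, as $a\to\infty$,
$$\mathcal K(\alpha',\nu_1)=O\big(a^{\alpha'-\beta}(\lambda^{-\alpha'-\nu_1}+a^{-\alpha})\big)\to0.$$
Take $a$ so large that $\mathcal K(\alpha',\nu_1)\le\frac18$. The same expression with empirical frequencies is then at most $\frac12$.

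Let $v_1,\dots,v_n$ be the continuous parts of the data, and $Y_n=n^{-1}\sum_l\|v_l\|^{-\nu_1}$. A $\mathsf K$-step with sample $l$ produces slope $\kappa\|v_l\|$, so $\varpi_n(\delta)\le(\delta/\kappa)^{\nu_1}Y_n$. By (12) and Markov's inequality with exponent $\alpha'$,
$$T_n(t)\le C\,Y_n\,t^{-\alpha'}\sum_{i\ge0}2^{-i}.$$

It remains to bound $Y_n$. Choose $p\in(m/\nu_2,\,m/\nu_1)\subset(0,1)$. By subadditivity, $\mathbb E(nY_n)^p\le n\,\mathbb E\|v\|^{-p\nu_1}=O(n)$. Hence
$$\mathbb P\big(nY_n>n^{\nu_2/m}\big)=O(n^{1-p\nu_2/m})\to0.$$
With probability tending to one, we thus have $Y_n\le n^{(\alpha'-\gamma)(h+\varepsilon)}$. This proves (b). ∎

### B.4 Proof of Corollary 2

Choose $\gamma$ such that
$$1+\beta/m<\varrho(\gamma-\beta)<1+\beta/m+\zeta.$$
Then $h<\varrho$, and $\Delta^*=o(t^{-\gamma})$ at $t=n^\varrho$. Apply Theorem 2 with $\alpha=\gamma+1$ and $\varepsilon<\min(1,\varrho-h)$. In probability, $t^\gamma T_n(t)\to\infty$ for $f_+$ and $t^\gamma T_n(t)\to0$ for $f_-$. Since $T(t)\asymp t^{-\gamma}$, the first inequality fails for $f_+$ and the second for $f_-$. ∎

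### B.5 Proof of Proposition 1

Work on $\mathcal E_n$. Under $\pi_n$, the block $w$ lies in
$$\mathcal S=\{0\}\cup\{(-q)^iv_l:\ i\ge0,\ l\le n\}.$$
A point within distance $\frac14$ of the cube $[\frac12,1]^m$ has maximum norm in $[\frac14,\frac54]$. Since $q>5$, at most $n$ points of $\mathcal S$ are that close. So for small $c$, at least half of this cube lies at distance at least $cn^{-1/m}$ from $\mathcal S$.

Under $\pi$, the last step has label $\mathsf K$ with probability $p_{\mathsf K}$, and in that case $w$ is uniform on $[0,1]^m$. The $1$-Lipschitz function $x\mapsto\operatorname{dist}(w,\mathcal S)$ therefore has mean at least $p_{\mathsf K}2^{-m-1}cn^{-1/m}$ under $\pi$, and mean zero under $\pi_n$. ∎
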